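# A Tight Lower Bound for Online Regret with Monotone Label Probabilities and Many Degrees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online prediction of binary labels under logarithmic loss when the label probability is a nondecreasing function of the degree of an example, that is, of the number of its active features out of $d$. Shamir and Szpankowski evaluated, for small $d$, the regret over $T$ rounds of a learner who knows all degrees in advance. This regret is a lower bound for every online learner, and we determine how far it can be improved. For $d=o(T^{1/3})$ it is asymptotically tight. Now let $L=\log(d/T^{1/3})$, and assume that $L\to\infty$ and $L=o(T)$. Then the bound is of order $T^{1/3}$, whereas we prove that the online maximal minimax regret is asymptotic to $(27\pi^2TL^2/128)^{1/3}$. The number 27 becomes 16 for the average minimax redundancy with adaptively chosen degrees. It becomes 36 for the maximal regret of the best Bayesian mixture over the class, so no prior is minimax even to first order. In the same range of $d$, we show that seeing the next $o(T/L)$ degrees changes neither minimax asymptotic, and we find the order of the regret for every amount of lookahead.**

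## I. Introduction

In a social network, the behavior of a person may depend on how many friends that person has. Shamir and Szpankowski [14] modeled this by a regression with $d$ binary features in which the label probability depends only on the number of active features, called the *degree*. If an additional friend never makes the positive label less likely, the label probabilities are *monotone*. For this class and $d=o(\log T/\log\log T)$, they obtained a precise minimax regret with leading term $\frac d2\log(T/d^3)$.

That regret is the logarithm of a Shtarkov sum for a *fixed design*, in which the whole feature sequence is known at the start. An online learner sees the features one at a time, so for such a learner the Shtarkov sum gives only a lower bound. Without monotonicity, each degree poses a separate Bernoulli problem, and the future features are of little use. With monotonicity, they tell the learner where the label probability has to be resolved accurately.

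In this paper we find what this knowledge is worth. Put $L=\log(d/T^{1/3})$, and assume that $L\to\infty$ and $L=o(T)$. In Theorem 1 we raise the lower bound from order $T^{1/3}$ to $(27\pi^2TL^2/128)^{1/3}$. In Theorem 2 we show that the constant cannot be raised further. The same two theorems give the average minimax redundancy, and Theorem 3 gives the regret of the best prior. The three quantities are asymptotic to

$$
\left(\frac{c\,\pi^2\,TL^2}{128}\right)^{1/3},\qquad
c=\begin{cases}16&\text{average minimax redundancy,}\\ 27&\text{maximal minimax regret,}\\ 36&\text{maximal regret of the best prior.}\end{cases}
$$

For memoryless sources over a fixed alphabet, these three quantities share their leading term [6], [19]. Here they all differ. In Theorem 4 we let the learner see $k$ future degrees, and we show that the order of the regret starts to drop at $k\asymp T/L$. Proposition 1 records that the leading term of [14] remains correct, online as well, for all $d=o(T^{1/3})$. All results concern the degree model, and not logistic regression with one free weight per feature.

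Our lower bound runs many noisy binary searches in parallel. It uses the posterior median rule of Horstein [8] and Burnashev and Zigangirov [2] (see also [7]). For the maximal regret, the labels come from a source outside the class, whose jumps are twice as high as those of the comparator. The upper bound places the jumps of the comparator in a tree and aggregates at every node with its own learning rate. The rule used at one node is a form of Vovk's aggregating algorithm [17], and its analysis is the computation behind Arimoto's strong converse [1].

We now review the closest earlier work. Cesa-Bianchi and Lugosi [3] and Rakhlin and Sridharan [11] bounded the regret for experts that are monotone in time, and [3] also pointed out suboptimal behavior of Bayesian averaging. Kotłowski, Koolen and Malek [9] studied online isotonic regression on $T$ known points, each presented once. They proved an upper bound $O(T^{1/3}\log^{2/3}T)$ for the squared and logarithmic losses, and a lower bound $\Omega(T^{1/3})$ for the squared loss. They also observed that noiseless binary search on a continuum forces linear regret. We use their discretization argument in Lemma 3. Our case $d=T$ shows that, for logarithmic loss, their factor $\log^{2/3}T$ is necessary once points may be repeated.

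Gaps between fixed design and online regret for general classes are discussed in [12], [18]. Liu, Attias and Roy [10] expressed the online regret as a Shtarkov sum on a tree, and we use their formula. The term $\log(T/d^3)$ also occurs in the compression of monotone distributions [13]. For recent fixed design results on ordinary logistic regression, see [4], [5]. We are not aware of an earlier determination of any of the three constants above.

Section II defines the regrets, Section III states the results, and Section IV proves them.

## II. Problem Formulation and Notation

Logarithms are natural. We identify the example of round $t$ with its degree $x_t\in[d]=\{1,\ldots,d\}$ and denote its label by $y_t\in\{0,1\}$. For $p\in[0,1]$ we write $p[1]=p$ and $p[0]=1-p$. The binary Kullback–Leibler divergence is $D(p\|q)$.

Let $\mathcal M$ be the class of nondecreasing functions $\theta:[d]\to[0,1]$, and let

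$$
P_\theta(y^T|x^T)=\prod_{t=1}^T\theta(x_t)[y_t].
$$

This is the monotone class of [14]. It is the closure of the class obtained by applying the logistic function to nondecreasing weights indexed by the degree.

A *predictor with lookahead* $k$ chooses $q_t\in[0,1]$ as a function of $x^{\min(t+k,T)}$ and $y^{t-1}$. We put $Q(y^T|x^T)=\prod_tq_t[y_t]$. The *maximal minimax regret* is

$$
r_T^*(d,k)=\inf_Q\max_{x^T,y^T}\log\frac{\max_{\theta\in\mathcal M}P_\theta(y^T|x^T)}{Q(y^T|x^T)},\tag{1}
$$

where $Q$ has lookahead $k$. The online problem is the case $k=0$. The case $k=T-1$ is the fixed design problem of [14], for which [15]

$$
r_T^*(d,T-1)=\max_{x^T}\log\sum_{y^T}\max_{\theta\in\mathcal M}P_\theta(y^T|x^T).\tag{2}
$$

A *design rule with delay* $k$ is a sequence $\xi$ of maps $x_t=\xi_t(y^{t-k-1})$, where $y^s$ is empty for $s\le0$. The delay prevents previewed degrees from revealing unseen labels. The main theorem of [10], applied to $\mathcal M$, states that

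$$
r_T^*(d,0)=\max_\xi\log\sum_{y^T}\max_{\theta\in\mathcal M}P_\theta(y^T|\xi(y^T)),\tag{3}
$$

where $\xi$ ranges over the rules with delay $0$.

The *average minimax redundancy* is

$$
\bar R_T(d,k)=\inf_Q\sup_{\theta\in\mathcal M,\ \xi}\mathbf E\log\frac{P_\theta(y^T|x^T)}{Q(y^T|x^T)}.\tag{4}
$$

Here $Q$ has lookahead $k$, the degrees follow a rule $\xi$ with delay $k$, and $y_t=1$ with conditional probability $\theta(x_t)$.

Finally, the *maximal regret of the best prior* is

$$
r_T^{B}(d)=\inf_\rho\max_{x^T,y^T}\log\frac{\max_{\theta\in\mathcal M}P_\theta(y^T|x^T)}{\int_{\mathcal M}P_\theta(y^T|x^T)\,\rho(d\theta)}.\tag{5}
$$

The prior $\rho$ may depend on $T$ and $d$, but not on the degrees.

Both (1) and (4) are nonincreasing in $k$. A mixture of online predictors is an online predictor, and hence

$$
\bar R_T(d,k)\le r_T^*(d,k)\le r_T^*(d,0)\le r_T^B(d).\tag{6}
$$

## III. Main Results

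Our theorems use the following growth assumption on $d=d(T)$.

**(G)** As $T\to\infty$, the quantity $L=\log(d/T^{1/3})$ satisfies $L\to\infty$ and $L=o(T)$.

Thus $d$ may be anything from just above $T^{1/3}$ to subexponential in $T$.

### A. Lower Bound

**Theorem 1.** *Assume (G), and let $k=o(T/L)$. Then*

$$
r_T^*(d,k)\ge(1-o(1))\left(\frac{27\pi^2TL^2}{128}\right)^{1/3},\qquad
\bar R_T(d,k)\ge(1-o(1))\left(\frac{\pi^2TL^2}{8}\right)^{1/3}.
$$

The Bernoulli family has length $\pi$ in the Fisher metric, so a monotone function has room for about $\pi/\delta$ jumps of height $\delta$. The location of each jump hides about $L$ nats. We draw labels with jumps of height $\kappa\delta$ and choose $\delta$ so that the locations remain hidden for $T$ rounds. The resulting regret is $\frac12(2\kappa-1)\kappa^{-4/3}(\pi^2TL^2)^{1/3}$. The source belongs to $\mathcal M$ for $\kappa=1$, while the expression is largest at $\kappa=2$.

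### B. Precise Regret and Redundancy

Both bounds are attained without lookahead.

**Theorem 2.** *Assume (G), and let $k=o(T/L)$, which includes $k=0$. Then*

$$
r_T^*(d,k)\sim\left(\frac{27\pi^2TL^2}{128}\right)^{1/3},\qquad
\bar R_T(d,k)\sim\left(\frac{\pi^2TL^2}{8}\right)^{1/3}.
$$

### C. Bayesian Regret

For unconstrained label probabilities, Jeffreys' prior gives the leading term of the minimax regret [14, Theorem 3]. Under (G), no prior on $\mathcal M$ does.

**Theorem 3.** *Assume (G). Then*

$$
r_T^B(d)\sim\left(\frac{9\pi^2TL^2}{32}\right)^{1/3}\sim\left(\frac43\right)^{1/3}r_T^*(d,0).
$$

### D. Lookahead and the Fixed Design Bound

**Theorem 4.** *Assume (G). Uniformly in $0\le k\le T-1$, both $r_T^*(d,k)$ and $\bar R_T(d,k)$ are*

$$
\Theta\left(T^{1/3}\min\left\{L,\frac{T}{k+1}\right\}^{2/3}\right).
$$

For few degrees, standard arguments give the following complement.

**Proposition 1.** *For $1\le d\le T^{1/3}$ and every $k$, all quantities in (6) equal $\frac d2\log(T/d^3)+O(d)$.*

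Together these results show how far the fixed design bound (2) can be improved.

**Corollary 1.** *The ratio $r_T^*(d,0)/r_T^*(d,T-1)$ tends to $1$ if $d=o(T^{1/3})$, and it is $\Theta(L^{2/3})$ under (G). In particular, for $d=T$ the fixed design regret is $\Theta(T^{1/3})$, while*

$$
r_T^*(T,0)\sim\left(\frac{3\pi^2}{32}\,T\log^2T\right)^{1/3}.
$$

## IV. Analysis

We often drop the arguments of $P_\theta$ and $Q$. Under (G), put

$$
\eta=(L/T)^{1/3},\qquad \Lambda=T\eta^2=L/\eta=(TL^2)^{1/3}.
$$

Then $\eta\to0$ and $\log(d\eta)\sim L$. Both $L$ and $1/\eta$ are $o(\Lambda)$.

Several proofs use a large integer $A$, which is fixed while $T\to\infty$ and is sent to infinity afterwards. Constants in $O(\cdot)$ are absolute, and constants in $O_A(\cdot)$ may depend on $A$. Such estimates are claimed for all sufficiently large $T$.

### A. Three Lemmas

The Fisher coordinate and distance are

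$$
\phi(p)=2\arcsin\sqrt p\in[0,\pi],\qquad \Delta(p,q)=|\phi(p)-\phi(q)|.
$$

Midpoints are always taken with respect to $\Delta$. Given a constant $C$, call $[a,b]$ *short* if $\phi(a),\phi(b)\in[\sqrt\eta,\pi-\sqrt\eta]$ and $\Delta(a,b)\le C\eta$. In each application, $C$ is a sufficiently large constant that may depend on $A$.

**Lemma 1.** *Uniformly over short intervals $[a,b]$, points $p,q,u\in[a,b]$, and $1\le\beta\le C$,*

$$
\frac{(p-q)^2}{u(1-u)}=(1+o(1))\Delta(p,q)^2,\qquad D(p\|q)=(1+o(1))\frac{\Delta(p,q)^2}{2},\tag{7}
$$

$$
\sum_yp[y]^\beta q[y]^{1-\beta}\le1+(1+o(1))\,\beta(\beta-1)\frac{\Delta(p,q)^2}{2},\tag{8}
$$

$$
\sum_yu[y]\left(\frac{p[y]}{q[y]}\right)^\beta\le1+2\beta^2\Delta(a,b)^2.\tag{9}
$$

*Proof:* As functions of $\phi$, the quantities $\log p$ and $\log(1-p)$ have derivatives $\cot(\phi/2)$ and $-\tan(\phi/2)$. On a short interval these are at most $2/\sqrt\eta$ in modulus. Hence $z_y:=p[y]/q[y]-1=o(1)$ for any two points $p,q$ of the interval.

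Now (7) follows from $\phi'(p)=(p(1-p))^{-1/2}$ and from Taylor's formula $D(p\|q)=(p-q)^2/(2w(1-w))$, with $w$ between $p$ and $q$. Furthermore,

$$
(1+z_y)^\beta=1+\beta z_y+(1+o(1))\beta(\beta-1)z_y^2/2,
$$

and

$$
\sum_yu[y]z_y=\frac{(u-q)(p-q)}{q(1-q)},\qquad\sum_yu[y]z_y^2=(1+o(1))\Delta(p,q)^2.
$$

These give (9), and for $u=q$ they give (8). ■

**Lemma 2.** *Let $[a,b]$ be short, $\delta=\Delta(a,b)$, and $1\le\beta\le C$. Suppose that before every round each of $m$ experts announces $a$ or $b$. There is an online predictor with values in $[a,b]$ such that, after any number $n$ of rounds, the likelihood $P_j$ of every expert satisfies*

$$
\log\frac{P_j}{Q}\le\frac{\log m}{\beta}+(1+o(1))(\beta-1)\frac{n\delta^2}{8}.\tag{10}
$$

*The $o(1)$ term is uniform as in Lemma 1.*

*Proof:* Weight each expert in proportion to the $\beta$th power of its current likelihood. Let $w$ be the total normalized weight of the experts announcing $b$ in round $t$. Put

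$$
f_t(y)=\big(w\,b[y]^\beta+(1-w)\,a[y]^\beta\big)^{1/\beta},\qquad Z_t=f_t(0)+f_t(1),
$$

and predict $q_t=f_t(1)/Z_t$. Since $f_t(1)\in[a,b]$ and $f_t(0)\in[1-b,1-a]$, we have $q_t\in[a,b]$.

The product $\prod_tf_t(y_t)^\beta$ telescopes to $m^{-1}\sum_jP_j^\beta$. Therefore $P_j\le m^{1/\beta}Q\prod_tZ_t$. If $c$ is the midpoint of $[a,b]$, Jensen's inequality and (8) give

$$
Z_t^\beta\le\sum_yc[y]^{1-\beta}f_t(y)^\beta\le1+(1+o(1))\beta(\beta-1)\delta^2/8.
$$

This proves (10). ■

The next lemma follows the discretization argument of [9] and does not need (G). For an integer $M\ge1$, define a grid $\gamma_1<\cdots<\gamma_M$ by $\phi(\gamma_i)=(i-\frac12)\pi/M$. Let $\mathcal G_M$ be the set of functions in $\mathcal M$ with values in this grid, so that $|\mathcal G_M|=\binom{d+M-1}{d}$. *Rounding* means moving to the $\Delta$-nearest point, with ties broken downward. It preserves monotonicity.

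**Lemma 3.** *If $p\in[0,1]$ is rounded to the grid point $\gamma$, then $D(p\|\gamma)\le\pi^2/M^2$. If $\hat\theta$ maximizes the likelihood over $\mathcal M$, then for every map $\psi:[0,1]\to(0,1)$,*

$$
\log\frac{P_{\hat\theta}}{P_{\psi\circ\hat\theta}}=\sum_{t=1}^TD\big(\hat\theta(x_t)\,\|\,\psi(\hat\theta(x_t))\big).\tag{11}
$$

*Consequently $\max_{\theta\in\mathcal M}P_\theta\le e^{\pi^2T/M^2}\max_{g\in\mathcal G_M}P_g$.*

*Proof:* Let $w=\pi/(2M)$ and $\varphi=\phi(\gamma)\in[w,\pi-w]$. For $|u|\le w$ we have $\sin(\varphi+u)\le\sin\varphi+\sin w\le2\sin\varphi$. Since $dp/d\phi=\frac12\sin\phi$, it follows that $|p-\gamma|\le w\sin\varphi$. Also $\gamma(1-\gamma)=\frac14\sin^2\varphi$. Hence

$$
D(p\|\gamma)\le\frac{(p-\gamma)^2}{\gamma(1-\gamma)}\le4w^2.
$$

The labels of the rounds with $\hat\theta(x_t)=\mu$ have mean $\mu$. Otherwise, a small move of this value toward the mean would raise the likelihood and keep the order on the observed degrees. Summing over the values $\mu$ gives (11). ■

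### B. Proof of Theorem 1

We prove a more general bound, which also serves for Theorem 4.

**Lemma 4.** *Assume (G). Fix $\kappa\in\{1,2\}$ and $0<\varepsilon<1$. Suppose that*

$$
\frac{\varepsilon^3}{T}\le\delta^3\le\frac{8\pi(1-\varepsilon)L}{\kappa^2T},\qquad k\delta^3\le1.\tag{12}
$$

*Then, uniformly in such $\delta$ and $k$,*

$$
\frac{T\delta^2}{8}\big(2\kappa-1-21k\delta^3-o(1)\big)\tag{13}
$$

*is a lower bound for $\bar R_T(d,k)$ if $\kappa=1$, and for $r_T^*(d,k)$ if $\kappa=2$.*

*Proof:* Take $K=\lfloor(\pi-4\sqrt\eta)/\delta\rfloor$ consecutive blocks of $m=\lfloor d/K\rfloor$ degrees each. By (12), $K\sim\pi/\delta$ and $\log m\sim L$. Define $a_i$ and $b_i$ by

$$
\phi(a_i)=2\sqrt\eta+(i-1)\delta,\qquad\phi(b_i)=2\sqrt\eta+i\delta.
$$

Let $[a_i',b_i']$ have the same midpoint as $[a_i,b_i]$ and $\Delta$-length $\kappa\delta$. This interval is short.

Choose $\tau_i$ uniformly in block $i$, independently for different $i$. For $x$ in block $i$ put

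$$
(\theta(x),\theta'(x))=\begin{cases}(a_i,a_i'),&x<\tau_i,\\(b_i,b_i'),&x\ge\tau_i.\end{cases}
$$

On the unused degrees at the right end, set both functions to $1$. Then $\theta\in\mathcal M$, and $\theta'=\theta$ if $\kappa=1$. We draw the labels from $\theta'$ and use $\theta$ as the comparator.

Round $t$ belongs to the block $i\equiv t\pmod K$. Its degree $x_t$ is the smallest median of the posterior distribution of $\tau_i$ given $y^{t-k-1}$. This is a design rule with delay $k$. By induction on $t$, the posterior is a product over the blocks, and both the $i$th factor and the degrees in block $i$ depend only on the labels of block $i$. Each block receives at most $n=\lceil T/K\rceil$ rounds, and (12) gives

$$
n(\kappa\delta)^2/8\le(1-\varepsilon+o(1))L.\tag{14}
$$

Fix a round $t$ of block $i$, and let

$$
w_t=P(\tau_i\le x_t\mid y^{t-1}),\qquad w_t'=P(\tau_i\le x_t\mid y^{t-k-1}).
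$$

We first show that $w_t'$ is close to $\frac12$. Let $\nu_t$ be the largest atom of the posterior of $\tau_i$ given $y^{t-k-1}$, so that $|w_t'-\frac12|\le\nu_t$. We have

$$
\mathbf E\nu_t=\frac1m\sum_z\max_jP(z\mid\tau_i=j),
$$

where $z$ ranges over the label strings of block $i$ up to time $t-k-1$. Apply Lemma 2 on $[a_i',b_i']$ to the $m$ thresholds, with $\beta=1+\varepsilon$. Since $\sum_zQ(z)=1$, inequality (14) gives

$$
\log\mathbf E\nu_t\le\varepsilon L\left(1-\varepsilon-\frac1{1+\varepsilon}+o(1)\right)\to-\infty.
$$

Next, $W_s=P(\tau_i\le x_t\mid y^s)$, for $t-k-1\le s\le t-1$, is a martingale from $w_t'$ to $w_t$. It changes only in rounds of block $i$, and there are at most $k/K$ of these. In such a round,

$$
W_s-W_{s-1}=W_{s-1}\left(\frac{u[y_s]}{p[y_s]}-1\right).
$$

Here $p$ is the probability of $y_s=1$ given the past, and $u$ is this probability given also $\tau_i\le x_t$. Both lie in $[a_i',b_i']$, so by (7) the increment has variance at most $(1+o(1))(\kappa\delta)^2$. Orthogonality of the increments yields

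$$
\mathbf E\left(w_t-\tfrac12\right)^2\le\kappa^2k\delta^3/\pi+o(1).\tag{15}
$$

Under our design rule, any prediction $q_t$ with lookahead $k$ is a function of $y^{t-1}$. Its expected loss is therefore at least that of $p_t=w_tb_i'+(1-w_t)a_i'$. By (7),

$$
\begin{aligned}
\mathbf E\log\frac{\theta(x_t)[y_t]}{q_t[y_t]}
&\ge\mathbf E\,D(\theta'(x_t)\|p_t)-\mathbf E\,D(\theta'(x_t)\|\theta(x_t))\\
&=\frac{\kappa^2\delta^2}{2}\,\mathbf E[w_t(1-w_t)]-\frac{(\kappa-1)^2\delta^2}{8}+o(\delta^2).
\end{aligned}
$$

Insert (15), note that $4\kappa^4/\pi<21$, and sum over $t$. We find that $\mathbf E\log(P_\theta/Q)$ is at least (13). For $\kappa=1$ this expectation is an average of expectations that appear in (4). For $\kappa=2$ it is at most the maximum in (1). ■

To prove Theorem 1, take the largest $\delta$ allowed by the first condition in (12). Then $k\delta^3=O(kL/T)=o(1)$, and (13) becomes

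$$
(1-o(1))\,(1-\varepsilon)^{2/3}\,\frac{2\kappa-1}{2\kappa^{4/3}}\,\pi^{2/3}\Lambda.
$$

Letting $\varepsilon\to0$ gives both bounds. ■

### C. Proof of Theorem 2

It remains to prove the upper bounds for $k=0$. We first build predictors that receive a short *hint* about the comparator, and then pay for all possible hints. Put

$$
M=\lceil A/\eta\rceil,\qquad h=A^2,\qquad B=\lceil(d\eta)^{1/h}\rceil,\qquad N=\lceil T/(A^5Mh)\rceil.
$$

For large $T$ we have

$$
h\log B\sim L,\qquad NMh\le\frac{2T}{A^5},\qquad\log|\mathcal G_M|\le2A\Lambda,\qquad\frac{T}{M^2}\le\frac{\Lambda}{A^2}.\tag{16}
$$

**The tree.** Cover $[d+1]$ by $\lceil1/\eta\rceil+1$ consecutive intervals of length $B^h$, called *roots*. Divide each interval repeatedly into $B$ equal *children*, until single points, called *leaves*, are reached at depth $h$.

For $g\in\mathcal G_M$ and $1\le i<M$, let $\tau_i$ be the first degree at which $g$ exceeds $\gamma_i$, or $d+1$ if there is none. Then $g(x)=\gamma_{1+\#\{i:\,\tau_i\le x\}}$.

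A node $v$ is *active* if $I(v)=\{i:\tau_i\in v\}$ is nonempty. If $I(v)=\{i,\ldots,j\}$, put

$$
a_v=\gamma_i,\qquad b_v=\gamma_{j+1},\qquad\delta_v=\Delta(a_v,b_v)=\pi|I(v)|/M.
$$

The values of $g$ on $v$ lie in $[a_v,b_v]$. At each depth, the sets $I(v)$ partition $[M-1]$ into intervals, and the numbers $\delta_v$ sum to at most $\pi$. We call these $h+1$ partitions the *shape* of $g$.

An active node that is not a leaf is *simple* if it satisfies three conditions:

- it has exactly one active child;
- $\delta_v\le A\eta$;
- $\phi(a_v),\phi(b_v)\in[2\sqrt\eta,\pi-2\sqrt\eta]$.

Otherwise it is *exceptional*. This classification depends only on the shape. There are at most $Mh$ simple nodes, and

$$
\sum_{v\text{ simple}}\delta_v\log B\le\pi h\log B=(1+o(1))\pi L.\tag{17}
$$

We count the active children of exceptional nodes. The active nodes form a forest with fewer than $M$ leaves, so its branching nodes have at most $2M$ active children in all. At each depth, at most $\pi/(A\eta)$ nodes violate the second condition, and $O(M\sqrt\eta)$ nodes violate the third. The count is therefore at most

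$$
2M+\frac{\pi h}{A\eta}+O(hM\sqrt\eta)=O(A/\eta).\tag{18}
$$

**Known nodes and bad rounds.** A node is *heavy* at time $t$ if it contains at least $N$ of the terms $x_1,\ldots,x_{t-1}$. The nodes *known* at time $t$ are defined recursively:

- active roots are known;
- the active children of a known exceptional node are known;
- the active child of a known simple node is known if it is heavy.

Let $v_t$ be the deepest known node containing $x_t$, if there is one. If $v_t$ is simple, we *assign* round $t$ to $v_t$. In every other case, $x_t$ lies in an inactive root, in an inactive child of a known exceptional node, or in a known leaf. In those cases, the known nodes and their sets $I(v)$ determine $g(x_t)$.

A simple node $v$ has $B$ experts. The $j$th expert announces $a_v$ on the first $j-1$ children of $v$ and $b_v$ on the others. The *correct* expert is the one indexed by the position of the active child. In an assigned round, let $\tilde g_t$ be the announcement of the correct expert of $v_t$. In other rounds, let $\tilde g_t=g(x_t)$.

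Call an assigned round *bad* if $x_t$ lies in the active child of $v_t$. Outside bad rounds, $\tilde g_t=g(x_t)$. In a bad round the active child is not yet heavy, so there are at most $NMh$ bad rounds. All these notions at time $t$ depend only on $g$ and $x^t$.

**Hints.** At each depth, at most $\lfloor T/N\rfloor$ nodes ever become heavy, and they do so at distinct times. A *hint* $\alpha$ has two parts:

1. the shape, the set of active roots, and the positions of the active children of the exceptional nodes, for some function in $\mathcal G_M$;
2. for each depth $1,\ldots,h$, a string of $\lfloor T/N\rfloor$ bits, whose $j$th bit claims whether the $j$th node to become heavy at that depth is active.

There are at most $2^{M(h+1)}$ shapes, and $hT/N=O_A(1/\eta)$. By (18), the set $\mathcal H$ of hints satisfies

$$
\log|\mathcal H|\le O_A(1/\eta)+O(A/\eta)\log B=O(\Lambda/A).\tag{19}
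$$

Say that $\alpha$ *agrees with $g$ at time $t$* if its first part is that of $g$ and its claims about the nodes heavy at time $t$ are true. For every $g$ and $x^T$, some hint agrees with $g$ at all times.

By induction on the depth, all functions that agree with $\alpha$ at time $t$ have the same known nodes and the same sets $I(v)$ on them. The only case not settled by the first part of the hint is the child of a simple node. That child is known exactly when some heavy child is marked as active, and it is then this marked child.

Suppose now that an online *local predictor* with values in $[a_v,b_v]$ is prescribed for each simple node. We define an online predictor $Q_\alpha$ as follows. If no $g$ agrees with $\alpha$ at time $t$, it predicts $\frac12$. Otherwise, it predicts $g(x_t)$ in an unassigned round. In an assigned round it uses the local predictor of $v_t$, run on the rounds assigned to that node. By the previous paragraph, this prediction does not depend on the choice of the agreeing $g$.

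**Average redundancy.** Let $\sigma=2\pi^{1/3}\eta/\sqrt3$. For a simple node $v$, let $c_v$ be the midpoint of $[a_v,b_v]$, and let $\lambda_v=\min\{1,\sigma^2/\delta_v^2\}$. The local predictor is $\lambda_vc_v+(1-\lambda_v)q$, where $q$ is the predictor of Lemma 2 for the $B$ experts with $\beta=1$. Let $Q$ be the uniform mixture of all $Q_\alpha$.

Fix $\theta$ and $\xi$, and let $g\in\mathcal G_M$ be the rounding of $\theta$. Write $\theta_t=\theta(x_t)$. In assigned rounds put $\lambda_t=\lambda_{v_t}$ and $c_t=c_{v_t}$. In other rounds put $\lambda_t=0$ and $c_t=\frac12$.

On each path, keep in the mixture only a hint that always agrees with $g$. Concavity of the logarithm and Lemma 2 give

$$
\log\frac{P_\theta}{Q}\le\log|\mathcal H|+\sum_{v\text{ simple}}(1-\lambda_v)\log B
+\sum_t\left(\lambda_t\log\frac{\theta_t[y_t]}{c_t[y_t]}+(1-\lambda_t)\log\frac{\theta_t[y_t]}{\tilde g_t[y_t]}\right).
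$$

The quantities $\lambda_t$, $c_t$ and $\tilde g_t$ are determined before $y_t$ is drawn. Hence the $t$th summand has conditional expectation at most $\lambda_tD(\theta_t\|c_t)+D(\theta_t\|\tilde g_t)$.

In a round assigned to $v$, we have $\Delta(\theta_t,c_t)\le(\delta_v+\pi/M)/2$. By (7),

$$
\lambda_tD(\theta_t\|c_t)\le(1+o(1))(\sigma+\pi/M)^2/8.
$$

The divergence $D(\theta_t\|\tilde g_t)$ is $O(A^2\eta^2)$ in bad rounds by (7), and at most $\pi^2/M^2$ in other rounds by Lemma 3. By (16), its sum is $O(\Lambda/A)$.

Finally, $u-u^3\le2/(3\sqrt3)$ for $u\ge0$, which gives $1-\lambda_v\le2\delta_v/(3\sqrt3\,\sigma)$. Using (17) and (19), we arrive at

$$
\bar R_T(d,0)\le\frac{2\pi L}{3\sqrt3\,\sigma}+\frac{T\sigma^2}{8}+O(\Lambda/A)=\left(\frac{\pi^{2/3}}{2}+O(1/A)\right)\Lambda.
$$

Letting $A\to\infty$ proves the claim for $\bar R_T$.

**Maximal regret.** Now let $\sigma=(2\pi)^{1/3}\eta$. At a simple node $v$, use the predictor of Lemma 2 with

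$$
\beta_v=1+\sigma^2/\delta_v^2.
$$

Since $\delta_v\ge\pi/M$, we have $\beta_v=O_A(1)$. Moreover, $1/\beta_v\le\delta_v/(2\sigma)$ and $(\beta_v-1)\delta_v^2=\sigma^2$.

Suppose that $\alpha$ agrees with $g$ at all times. Summing (10) over the simple nodes and using (17), we obtain

$$
\prod_t\tilde g_t[y_t]\le e^UQ_\alpha,\qquad
U=(1+o(1))\left(\frac{\pi L}{2\sigma}+\frac{T\sigma^2}{8}\right)\sim\left(\frac{27\pi^2}{128}\right)^{1/3}\Lambda.\tag{20}
$$

On an individual sequence, $g$ may do much better than $\tilde g$ in the bad rounds. We control this gain inside the Shtarkov sum (3). Fix a design rule $\xi$, and let $\mathbf E_\alpha$ denote expectation when the labels are drawn from $Q_\alpha$. For every pair $(\alpha,g)$ define

$$
X_{\alpha,g}=\prod_t\frac{g(x_t)[y_t]}{\tilde g_t[y_t]},
$$

where the product is over the rounds that are bad for $g$ and at which $\alpha$ agrees with $g$. There are at most $NMh$ factors, and whether round $t$ contributes one is determined by $y^{t-1}$.

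In a contributing round, $g(x_t)$, $\tilde g_t$ and the prediction of $Q_\alpha$ all lie in $[a_{v_t},b_{v_t}]$. Let $s=A^2$. By (9), the $s$th power of the factor has conditional expectation at most $\exp(2s^2A^2\eta^2)$. Dividing each such power by this bound gives a supermartingale, and so

$$
\mathbf E_\alpha X_{\alpha,g}^s\le\exp(2s^2A^2\eta^2NMh).
$$

Therefore, by (16),

$$
\mathbf E_\alpha\max_gX_{\alpha,g}\le\Big(\sum_g\mathbf E_\alpha X_{\alpha,g}^s\Big)^{1/s}
\le\exp\left(\frac{2A\Lambda}{s}+\frac{4s\Lambda}{A^3}\right)=e^{6\Lambda/A}.\tag{21}
$$

For each $y^T$, choose the best $g\in\mathcal G_M$ and a hint $\alpha$ that always agrees with it. By (20), $P_g\le e^UQ_\alpha X_{\alpha,g}$. Lemma 3, (19) and (21) now give

$$
\sum_{y^T}\max_{\theta\in\mathcal M}P_\theta\le e^{U+\pi^2T/M^2}\sum_{\alpha\in\mathcal H}\mathbf E_\alpha\max_gX_{\alpha,g}\le e^{U+O(\Lambda/A)}.
$$

This holds for every $\xi$. We apply (3) and let $A\to\infty$ to complete the proof. ■

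### D. Proof of Theorem 3

Write $c_B=(9\pi^2/32)^{1/3}$, and note that $c_B<2$.

**Upper bound.** Let $\sigma=(12\pi)^{1/3}\eta$ and $M=\lceil A\pi/\sigma\rceil$. For $0\le j<A$, let $\Gamma_j$ consist of the grid points $\gamma_i$ for which $i\equiv j\pmod A$ or $\phi(\gamma_i)\notin[3\sqrt\eta,\pi-3\sqrt\eta]$. Then $|\Gamma_j|\sim\pi/\sigma$. Take the uniform prior on the monotone functions whose values lie in a single $\Gamma_j$. The logarithm of their number is at most $(1+o(1))\pi L/\sigma$.

Let $\psi_j$ denote rounding to $\Gamma_j$. If $\phi(p)\notin[2\sqrt\eta,\pi-2\sqrt\eta]$, then $\psi_j(p)$ is the nearest point of the full grid. In this case $D(p\|\psi_j(p))\le\sigma^2/A^2$ by Lemma 3.

For other $p$, the distance $\Delta(p,\psi_j(p))$ is at most the distance from $\phi(p)$ to a lattice of spacing $A\pi/M\le\sigma$. As $j$ varies, this lattice runs through $A$ equally spaced shifts. The mean squared distance is therefore at most $\sigma^2/12+O(\sigma^2/A)$.

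By (7) and (11), for every data sequence some $j$ satisfies

$$
\log\frac{P_{\hat\theta}}{P_{\psi_j\circ\hat\theta}}\le\frac{T\sigma^2}{24}+O(\Lambda/A).
$$

Consequently

$$
r_T^B(d)\le\frac{\pi L}{\sigma}+\frac{T\sigma^2}{24}+O(\Lambda/A)=(c_B+O(1/A))\Lambda.
$$

**Lower bound.** We construct random data on which every fixed function in $\mathcal M$ has small expected likelihood. Let

$$
M=\lceil A/\eta\rceil,\qquad\ell=\pi-2/A,\qquad\varphi_i=1/A+i\ell/M\quad(1\le i\le M).
$$

Write $T=n_1+\cdots+n_M$ with all $n_i\ge n=\lfloor T/M\rfloor$. Since $1/n=o(\eta)$, we can choose $\mu_i$ such that $n_i\mu_i$ is an integer and $\phi(\mu_i)=\varphi_i+o(\eta)$, uniformly in $i$. For large $T$, the $\mu_i$ are increasing and bounded away from $0$ and $1$.

Take $M+1$ consecutive blocks of $m=\lfloor d/(M+1)\rfloor$ degrees, and note that $\log(m/L)\sim L$. Choose $\tau_0<\cdots<\tau_M$ independently and uniformly from these blocks. For each $i\ge1$, the data contain $n_i\mu_i$ ones at degree $\tau_{i-1}+1$ and $n_i(1-\mu_i)$ zeros at degree $\tau_i$. A monotone function equal to $\mu_i$ on $(\tau_{i-1},\tau_i]$ has a likelihood $P^*$ that does not depend on $\tau$.

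Fix $f\in\mathcal M$, and put $u_i=f(\tau_{i-1}+1)$ and $v_i=f(\tau_i)$, so that $u_i\le v_i$. Let $\mathcal L=\log(P^*/P_f)$. When $\mathcal L$ is finite,

$$
\mathcal L=\sum_{i=1}^Mn_i\left(D(\mu_i\|v_i)+\mu_i\log\frac{v_i}{u_i}\right).\tag{22}
$$

Call $i\in[M-1]$ a *hit* if $f(\tau_i+1)-f(\tau_i)>\eta/L$, and let $H$ be the number of hits. The function $f$ has at most $L/\eta$ increments of this size. The hits are independent events whose probabilities sum to at most $L/(\eta m)$. Hence

$$
\mathbf E_\tau(m/L)^H\le e^{1/\eta}=e^{o(\Lambda)}.\tag{23}
$$

We claim that, uniformly in $f$ and $\tau$,

$$
\mathcal L+H\log(m/L)\ge(c_B-O(1/A))\Lambda.\tag{24}
$$

We may assume that $\mathcal L\le2\Lambda$. All terms in (22) are nonnegative, $\Lambda/n=O_A(\eta)$, and $\log(v_i/u_i)\ge v_i-u_i$. It follows that

$$
\max_iD(\mu_i\|v_i)=O_A(\eta),\qquad\sum_i(v_i-u_i)=O_A(\eta).
$$

By the first estimate and Pinsker's inequality, $v_i-\mu_i=o(1)$ uniformly. Thus the $v_i$ are bounded away from $0$ and $1$, and Taylor's formula gives $D(\mu_i\|v_i)=(1+o(1))\Delta(\mu_i,v_i)^2/2$.

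By the second estimate, the increments $v_{i+1}-v_i$ at the indices that are not hits sum to at most

$$
\omega:=M\eta/L+O_A(\eta)=o(1).
$$

Divide $[M]$ from left to right into groups of consecutive indices. Start a new group after every hit, and also whenever $v_i$ exceeds the first value of the current group by more than $\eta\sqrt\omega$. The number $G$ of groups satisfies

$$
G\le H+1+\sqrt\omega/\eta=H+o(1/\eta).\tag{25}
$$

We have $\phi(v_i)=z_i+o(\eta)$, where $z_i$ is constant on each group. The triangle inequality in $\mathbb R^M$, together with (22) and $\mathcal L\le2\Lambda$, gives

$$
\frac n2\sum_i(\varphi_i-z_i)^2\le\mathcal L+o(\Lambda).
$$

A group of $r$ indices contributes at least $(\ell/M)^2(r^3-r)/12$ to the sum on the left. By convexity, the cubes of the group sizes add up to at least $M^3/G^2$. With (25), we obtain

$$
\mathcal L+H\log(m/L)\ge\frac{nM\ell^2}{24G^2}+G\log(m/L)-O(\Lambda/A).
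$$

By the arithmetic–geometric mean inequality, the first two terms on the right add up to at least

$$
3\left(\frac{nM\ell^2\log^2(m/L)}{96}\right)^{1/3}\sim\left(\frac{9\ell^2}{32}\right)^{1/3}\Lambda.
$$

This proves (24).

Combining (23) and (24), we get $\mathbf E_\tau P_f\le P^*\exp(-(c_B-O(1/A))\Lambda)$ for every $f\in\mathcal M$. The same bound holds after integration against any prior. Hence, for some $\tau$, the mixture has regret at least $(c_B-O(1/A))\Lambda$. Letting $A\to\infty$ completes the proof. ■

### E. Proof of Theorem 4 and Proposition 1

We need an auxiliary fixed design estimate that allows probabilities near $0$ and $1$. Its proof uses the classical cyclic shift argument of Spitzer [16].

**Lemma 5.** *Uniformly in $d$ and $x^n$, we have $\log\sum_{y^n}\max_{\theta\in\mathcal M}P_\theta(y^n|x^n)=O(n^{1/3})$.*

*Proof:* Sort the rounds by degree. It suffices to bound the Shtarkov sum $S_n$ of all probability sequences $p_1\le\cdots\le p_n$.

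Consider a maximal segment on which the maximum likelihood sequence equals $\mu$. Its labels have mean $\mu$. Every prefix of the segment has mean at least $\mu$, since otherwise we could improve the likelihood by lowering the value on that prefix.

Call a word *primitive* if each of its proper nonempty prefixes has a larger mean than the word. Cutting the segments at their prefixes of mean $\mu$ writes $y^n$ as a concatenation of primitive words with nondecreasing means. Therefore, for $0<z<1$,

$$
z^nS_n\le\prod_{\mu\in\mathbb Q\cap[0,1]}\frac1{1-W_\mu(z)},
$$

where $W_\mu(z)$ is the sum, over primitive words of mean $\mu$, of $z^{\text{length}}$ times their Bernoulli$(\mu)$ probability.

We have $W_0=W_1=z$. For $0<\mu<1$, the primitive words of mean $\mu$ form a prefix-free set and begin with $1$. They also form a suffix-free set and end with $0$. Hence $W_\mu\le\min\{\mu,1-\mu\}\le\frac12$, and $(1-W_\mu)^{-1}\le e^{2W_\mu}$.

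No nontrivial cyclic shift of a primitive word is primitive. So at most $\binom lj/l$ words of length $l$ with $j$ ones are primitive. The Bernoulli Shtarkov sum $\sum_j\binom lj(j/l)^j(1-j/l)^{l-j}$ is $O(\sqrt l)$ [14, Lemma 1]. For $z=e^{-u}$ this gives

$$
\sum_\mu W_\mu(z)=O\Big(\sum_{l\ge1}e^{-ul}l^{-1/2}\Big)=O(u^{-1/2}).
$$

Thus $\log S_n\le un-2\log(1-e^{-u})+O(u^{-1/2})$, and we take $u=n^{-2/3}$. ■

*Proof of Theorem 4:* Divide time into $\lceil T/(k+1)\rceil$ batches of length at most $k+1$. The degrees of a batch are visible at its first round, so the learner can use the normalized maximum likelihood distribution of that batch. By Lemma 5, the total regret is $O(T/(k+1)^{2/3})$. Together with Theorem 2 and (6), this gives the upper bound.

For the lower bound, put $J=\min\{L,T/(k+1)\}$, which is at least $1$ for large $T$. Apply Lemma 4 with $\kappa=1$, $\varepsilon=\frac14$ and $\delta=\frac14(J/T)^{1/3}$. Since $21k\delta^3\le21/64$, we obtain $\bar R_T(d,k)\ge T^{1/3}J^{2/3}/256$ for large $T$. ■

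*Proof of Proposition 1:* Let $M=\lceil\sqrt{T/d}\,\rceil$, so that $M\ge d$. By Lemma 3, the uniform prior on $\mathcal G_M$ has regret at most

$$
d\log(2eM/d)+\pi^2d=\frac d2\log(T/d^3)+O(d).
$$

Conversely, fix a design in which each degree occurs at least $T/(2d)$ times. Draw the values $\theta(j)$ independently and uniformly from $[(j-1)/d,j/d]$. The empirical frequency estimates $\theta(j)$ with mean squared error at most $d/(2T)$. Since the Gaussian distribution maximizes entropy for a given variance, the mutual information between $\theta$ and $y^T$ is at least

$$
d\left(\log\frac1d-\frac12\log\frac{\pi ed}{T}\right)=\frac d2\log\frac{T}{\pi ed^3}.
$$

This mutual information is a lower bound for $\bar R_T(d,k)$, and (6) completes the proof. ■

## V. Conclusion and Further Extensions

For monotone label probabilities, the fixed design Shtarkov sum gives the online regret to first order when $d=o(T^{1/3})$. Under (G) it falls short by a factor of order $\log^{2/3}(d^3/T)$, and we found the exact leading term that replaces it. In that range, the average redundancy, the maximal regret and the regret of the best prior have three different constants, whose cubes are in the ratio $16:27:36$.

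We have not determined the constants for $d\asymp T^{1/3}$, for $\log d\asymp T$, or for lookahead of order $T/L$ and above. Our upper bound on the maximal regret passes through (3), so it does not provide an efficient predictor. Finding one with the optimal constant, and extending the results to non-binary labels, are natural next problems.
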